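# Escaping Spurious Attractors in Normalized Min-Max Games using Optimistic Adaptive Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of ADAM³, an optimistic adaptive momentum method for min-max games, assumes a global Minty condition and bounded iterates. Normalization layers have been offered as the reason for the latter. We ask what normalization actually does to the method. Under a non-degeneracy condition on the sampling noise, it makes the iterates unbounded almost surely. The same mechanism makes the global Minty condition unnecessary. Suppose that each player's parameter vector is normalized and that the game has at least one non-degenerate local Nash equilibrium. Then, for every initial point and every constant learning rate, the long-run average of the squared gradient on the spheres is almost surely $O(\sigma^2/m)$, where $\sigma^2$ is the noise variance and $m$ the batch size. Hence any given spurious limit cycle ceases to trap the method once the batch is large enough. The guarantee is asymptotic. An explicit game shows that its order and its condition on the momentum are both sharp.

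## 1 Introduction

Stochastic first-order methods for min-max games can cycle forever away from every stationary point. Hsieh, Mertikopoulos and Cevher [2] showed that this failure is common to the standard methods. With prescribed vanishing steps, descent-ascent, extra-gradient and optimistic gradient are all captured, with probability arbitrarily close to one, by attractors that contain no stationary point.

Global guarantees therefore assume global structure. Examples are the Minty condition [1, 3], its one-sided form [4] and its weak form [5, 6]. The method of [7] avoids such conditions, but it is a second-order path-following scheme. For their algorithm ADAM³, Barazandeh, Ataee Tarzanagh and Michailidis [1] bound the average squared gradient over $N$ iterations by $C_1/N+C_2\sigma^2/m$. They require the Minty condition, a small learning rate and bounded iterates, and they state that the last requirement is met by networks with normalization layers.

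Normalization is well studied in minimization [8, 9, 10]. The gradient of a scale-invariant function is orthogonal to the parameter, so gradient descent increases $\|x\|$ and decreases the effective learning rate $\eta/\|x\|^2$. An optimistic method behaves differently. It evaluates the gradient $g_k$ at $z_k=x_{k-1}-\eta g_{k-1}$ and sets $x_k=x_{k-1}-\eta g_k$. Since $g_k\perp z_k$,

$$\|x_k\|^2-\|x_{k-1}\|^2=\eta^2\big(\|g_k\|^2-2\langle g_k,g_{k-1}\rangle\big).$$

Thus the effective learning rate falls where noise dominates and rises where the true gradient dominates. This resembles Kesten's step-size rule [11], although no such rule is programmed. It suggests that the method can settle at an equilibrium but not on a spurious cycle.

We prove this for ADAM³, including its momentum and its coordinate-wise scaling. With any number of normalized blocks, the iterates are almost surely unbounded (Theorem 1). With one block per player, an inequality of the form proved in [1] holds for every learning rate, and the global Minty condition is replaced by a condition in an arbitrarily small neighborhood of one point (Theorem 2). To our knowledge, this is the first global stationarity guarantee for an optimistic method that imposes no global structure on the game beyond smoothness and normalization.

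Section 2 formulates the problem and Section 3 recalls the algorithm. Section 4 states the convergence results and Section 5 shows that they are sharp. All proofs are in the Appendix.

## 2 Formulation of the Normalized Min-Max Problem

Split $x=(\theta,\alpha)$ into blocks $x^1,\dots,x^B$, each of dimension at least two. Put $\varsigma_b=1$ if block $b$ belongs to $\theta$, and $\varsigma_b=-1$ if it belongs to $\alpha$.

Fix a smooth, positive, non-decreasing function $\nu$ on $[0,\infty)$ that is constant near $0$ and satisfies $\nu(t)\ge t$, with equality for $t\ge1$. Let $u(w)=w/\nu(\|w\|)$ and $u(x)=(u(x^1),\dots,u(x^B))$. This is weight normalization [12] with a safeguard against division by zero. The game is

$$\min_\theta\max_\alpha\ F(x)=\Phi(u(x)),\qquad \Phi(u)=\mathbb E_{\xi\sim\mathcal D}[\phi(u;\xi)].\tag{1}$$

We write $f(x;\xi)=\phi(u(x);\xi)$. Let $\mathcal B$ be the product of the closed unit balls and $\mathcal S$ the product of the unit spheres.

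The gradient of $F$ can be made small just by enlarging $x$. As in [8], we measure stationarity with this effect removed.

**Definition 1 (Intrinsic Gradient).** Let $r(w)=\max\{1,\|w\|\}$. The intrinsic gradient $\Gamma(x)$ has blocks $\Gamma^b(x)=\varsigma_b\,r(x^b)\,\nabla_bF(x)$.

We always have $\|\Gamma(x)\|\ge\|\nabla F(x)\|$. If every block has norm at least one and $u=u(x)$, then

$$\Gamma^b(x)=\Gamma^b(u)=\varsigma_b\big(I-u^b(u^b)^\top\big)\nabla_b\Phi(u),$$

which is the signed gradient of $\Phi$ on $\mathcal S$.

**Definition 2 (First-Order Nash Equilibrium).** A point $u\in\mathcal S$ is a first-order Nash equilibrium (FNE) if $\Gamma(u)=0$. A random point $z$ is an $\epsilon$-stochastic FNE if $\mathbb E\|\Gamma(z)\|^2\le\epsilon^2$.

## 3 The ADAM³ Algorithm

**Algorithm 1.** Take $\eta,G_0>0$, $\omega\ge0$, $m\in\mathbb N$ and $\beta_{1,k},\beta_2,\beta_3\in[0,1)$. Start from any $x_0$, with $\mathbf m_0=v_0=d_0=0$ and $\tilde v_0=G_0^2\mathbf 1$. For $k=1,2,\dots$, draw independent samples $\xi_k^1,\dots,\xi_k^m$ and set

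$$
\begin{aligned}
z_k&=x_{k-1}-\omega\eta\,d_{k-1}, & g_k^b&=\tfrac{\varsigma_b}{m}\textstyle\sum_{i=1}^m\nabla_bf(z_k;\xi_k^i),\\
\mathbf m_k&=\beta_{1,k}\mathbf m_{k-1}+(1-\beta_{1,k})g_k, & v_k&=\beta_2v_{k-1}+(1-\beta_2)\,g_k\odot g_k,\\
\tilde v_k&=\beta_3\tilde v_{k-1}+(1-\beta_3)\max(\tilde v_{k-1},v_k), & d_k&=\tilde v_k^{-1/2}\odot\mathbf m_k,\\
x_k&=x_{k-1}-\eta\,d_k.
\end{aligned}
$$

Three comments clarify the scope.

**(1)** For $\omega=1$ this is ADAM³. For $\omega=\beta_3=0$ it is simultaneous AMSGrad. Values $\omega>1$ give a longer extrapolation, as in [13].

**(2)** We assume only that $\beta_{1,k}\to\beta\in[0,1)$. The results are governed by

$$\chi=2\omega-\frac{1+\beta}{1-\beta}.$$

ADAM³ with the decaying momentum analyzed in [1] has $\chi=1$. With constant momentum, it has $\chi>0$ exactly when $\beta<1/3$.

**(3)** If $G_0$ bounds the gradients, then $\tilde v_k$ never changes. Plain stochastic optimistic gradient is therefore included.

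## 4 Convergence Analysis

We use three assumptions.

**Assumption 1.** $\Phi$ is $C^2$ on a neighborhood of $\mathcal B$. On $\mathcal B$, the gradient $\nabla\phi(u;\xi)$ is uniformly bounded, has mean $\nabla\Phi(u)$, and satisfies $\mathbb E\|\nabla\phi(u;\xi)-\nabla\Phi(u)\|^2\le\sigma^2$.

Then $\nabla F$ is Lipschitz and $\nabla f$ is bounded, as in [1]. Fix $G_\infty\ge G_0$ with $\|\nabla f\|_\infty\le G_\infty$, and put $\Lambda=G_\infty/G_0$.

**Assumption 2 (Non-Degenerate Noise).** There are $p,q>0$ such that, for all $u\in\mathcal B$ and all unit vectors $e^1,\dots,e^B$,

$$\mathbb P\big(\langle\nabla_b\phi(u;\xi),e^b\rangle\ge q\ \text{ for every } b\big)\ge p.$$

In words, every direction is favored by some samples. This excludes exact gradients and interpolation. It is compatible with arbitrarily small $\sigma$: one can enforce it by adding, with small probability, a large centered random linear term to $\phi$.

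**Assumption 3 (One Local Equilibrium).** There are $u_*\in\mathcal S$ and $\mu>0$ such that $\langle u-u_*,\Gamma(u)\rangle\ge\mu\|u-u_*\|^2$ for all $u\in\mathcal S$ in some neighborhood of $u_*$.

This forces $\Gamma(u_*)=0$. It holds at any FNE where the Hessian of $\Phi$ on $\mathcal S$ is positive definite in $\theta$ and negative definite in $\alpha$, because the mixed derivatives cancel. Away from $u_*$ the game is arbitrary.

**Notation.** Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, with conditional expectation $\mathbb E_k$ and probability $\mathbb P_k$. Write $\Delta X_k=X_{k+1}-X_k$ and $\|w\|_H^2=\langle w,w\rangle_H=w^\top Hw$. Put

$$H_k=\operatorname{diag}(\tilde v_{k-1}^{1/2}),\quad u_k=u(z_k),\quad \Gamma_k=\Gamma(z_k),\quad r_{b,k}=r(z_k^b),\quad \hat\Gamma_k^b=r_{b,k}\,g_k^b,$$

so that $\mathbb E_k\hat\Gamma_k=\Gamma_k$. Let $\rho_k=\min_br_{b,k}$ and $\bar r_k=\max_br_{b,k}$.

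We remove the momentum by the usual change of variables (see, e.g., [14]). Define

$$\ell_k=\sum_{j\ge k}\prod_{i=k}^j\beta_{1,i},\qquad a_k=\omega-\ell_k,\qquad s_k=(1+\ell_{k+1})(1-\beta_{1,k}),$$

$$y_k=x_{k-1}-\eta\ell_kd_{k-1}=z_k+\eta a_kH_k^{-1}\mathbf m_{k-1},\qquad Q_{b,k}=\|y_k^b\|_{H_k}^2.$$

Then $s_k>0$, $s_k\to1$ and $a_k\to a:=(1+\chi)/2$. Hence

$$\varepsilon_k:=\sup_{j\ge k}\big(|\beta_{1,j}-\beta|+|a_j-a|+|s_j-1|\big)\to0.$$

Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the game and on all parameters of the algorithm, including $m$. In statements about a single block we drop the index $b$.

**Lemma 1.** *Under Assumption 1 there is $R_0>1$ such that every block satisfies the following.*

*(a) $G_0I\preceq H_k\preceq H_{k+1}\preceq G_\infty I$. The vectors $g_k$, $\mathbf m_{k-1}$, $\Delta z_k$ and $y_k-z_k$ are $O(r_k^{-1})$. Both $\Delta u_k$ and $r_{k+1}/r_k-1$ are $O(r_k^{-2})$.*

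*(b) If $r_k\ge R_0$, then $r_{k+1}>1$, $H_{k+1}=H_k$, and*

$$\Delta y_k=-\eta s_kH_k^{-1}g_k,\qquad \Delta Q_k=\eta^2s_k\big(s_k\|g_k\|^2_{H_k^{-1}}-2a_k\langle g_k,\mathbf m_{k-1}\rangle_{H_k^{-1}}\big).\tag{2}$$

*(c) $Q_k=r_k^2\|u_k\|_{H_k}^2+O(1)$ and $|\Delta(Q_k^2)|\le C$. Hence $r_k^4\le C(r_j^4+k-j)$ for $k\ge j$.*

The next lemma is the main tool. It says that the fourth power of the norm accumulates noise minus $\chi$ times signal. The fourth power was used for minimization in [10].

**Lemma 2.** *Let Assumption 1 hold. For a block, put $A_k=2\eta^2\|u_k\|^2_{H_k}H_k^{-1}$ and $S_k=\mathbb E_k\|\hat\Gamma_k-\Gamma_k\|_{A_k}^2$. There is an adapted sequence $W_k=Q_k^2+O(1)$ such that, whenever $\rho_k\ge R_0$,*

$$\mathbb E_k\Delta W_k=S_k-\chi\|\Gamma_k\|_{A_k}^2+O(\varepsilon_k+\rho_k^{-2}).\tag{3}$$

Our first theorem answers the question about bounded iterates.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with any $B$ and any parameters. Then every block of $x_k$ is almost surely unbounded, and $\|x_k\|=O(k^{1/4})$.*

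*If Assumption 3 also holds, then $\|x_k\|\to\infty$ almost surely. Moreover, with positive probability, all block norms grow at the order $k^{1/4}$ and $\|u_k-u_*\|^2=O(k^{-1/2}\log k)$.*

The second theorem is the main result.

**Theorem 2.** *Let $\chi>0$, and let $\eta$ and $x_0$ be arbitrary.*

*(a) Under Assumption 1, for any $B$, almost surely*

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\|\Gamma(z_k)\|^2\le\frac{\Lambda^2\sigma^2}{\chi m}+C\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\rho_k^{-2}.$$

*(b) Let Assumptions 1–3 hold, and let each player have one block. Then, almost surely, $\frac1N\sum_{k\le N}\rho_k^{-2}\to0$, and therefore*

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\|\Gamma(z_k)\|^2\le\frac{\Lambda^2\sigma^2}{\chi m}.\tag{4}$$

**Corollary 1.** *In the setting of Theorem 2(b), let $\mathcal K\subset\mathcal S$ be a compact set containing no FNE. If $\chi m\min_{\mathcal K}\|\Gamma\|^2>\Lambda^2\sigma^2$, then $\mathbb P(\operatorname{dist}(u_k,\mathcal K)\to0)=0$.*

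This applies to the spurious attractors of [2, Theorem 4], which capture the optimistic method with high probability under prescribed vanishing steps.

**Corollary 2.** *In the same setting, there is a finite $C_1$ such that for all $N$,*

$$\frac1N\sum_{k=1}^N\mathbb E\|\Gamma(z_k)\|^2\le\frac{C_1}{N}+\frac{2\Lambda^2\sigma^2}{\chi m}.$$

*If $\chi m\ge4\Lambda^2\sigma^2\epsilon^{-2}$ and $N\ge2C_1\epsilon^{-2}$, a uniformly chosen iterate is an $\epsilon$-stochastic FNE. The first condition can be met with $m=1$ by increasing $\omega$.*

These results have two limitations. First, $C_1$ depends on the game, the initial point and $m$. The proof waits for rare batches and gives no useful bound on it. The results thus describe the long-run behavior of the competitive dynamics and are not complexity bounds. (If only a critical point on $\mathcal S$ is wanted, one can let both players minimize.) Second, with several blocks per player, part (a) shows that (4) can fail only if some block has small norm a positive fraction of the time. We do not exclude that possibility.

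## 5 A Synthetic Game

Give each player one block in $\mathbb R^2$, so that $\mathcal S$ is a torus with angles $\vartheta=(\vartheta_1,\vartheta_2)$. Fix a smooth $\Phi$ on $\mathbb R^4$ whose restriction to the torus equals

$$\vartheta_1\vartheta_2-\vartheta_1^2+\tfrac12\vartheta_1^4+\vartheta_2^2-\tfrac12\vartheta_2^4\qquad\text{for }\|\vartheta\|_\infty\le2.5,$$

and equals $(\vartheta_1-\pi)^2-(\vartheta_2-\pi)^2$ near $(\pi,\pi)$. Let $\phi(u;\xi)=\Phi(u)+\langle\xi,u\rangle$, where the two blocks of $\xi$ are independent and uniform on the circle of radius $\sigma/\sqrt2$. Assumptions 1–3 hold, with $p=1/9$ and $q=1$, whenever $\sigma\ge\sigma_0:=2\sqrt2\,(1+\max_{\mathcal B}\|\nabla\Phi\|)$.

**Theorem 3.** *There are absolute constants $K_1,K_2>0$ with the following property. Suppose that $\sigma\ge\sigma_0$ and $K_2\chi m\le\sigma^2$, the other parameters being arbitrary. Then for every $\epsilon>0$ there is a non-empty open set of initial points from which*

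$$\mathbb P\big(\|\Gamma(z_k)\|^2\ge K_1\text{ for all }k\big)\ge1-\epsilon.$$

If $\chi\le0$, the hypothesis holds for every batch size. This covers simultaneous AMSGrad, and ADAM³ with constant momentum $\beta\ge1/3$. So the condition $\chi>0$ in Theorem 2 is necessary.

If $\chi m\ge\sigma_0^2/K_2$, take $\sigma^2=K_2\chi m$ and $G_0$ so large that $\Lambda=1$. Then $K_1=(K_1/K_2)\,\sigma^2/(\chi m)$, so (4) is attained up to an absolute constant.

## Appendix

We borrow two general devices from stochastic approximation: correcting a Lyapunov function to remove a fast variable [15], and combining attainability with local capture [16]. The versions needed here are proved below.

**Proof of Lemma 1.** The bounds on $H_k$ follow by induction. The Jacobian $J(w)$ of $u(w)$ is symmetric and has norm at most $C/r(w)$. It satisfies $J(w)e=e/\nu(\|w\|)$ for $e\perp w$, and $J(w)w=0$ for $\|w\|\ge1$. In each block,

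$$g_k=J(z_k)h_k,\qquad\text{where } h_k^b=\frac{\varsigma_b}{m}\sum_i\nabla_b\phi(u_k;\xi_k^i)\text{ is bounded.}$$

The steps $\Delta z_k=-\eta(1+\omega)d_k+\eta\omega d_{k-1}$ are bounded. So $r_k\le(1+Ci)r_{k-i}$, and $\|g_{k-i}\|\le C(1+i)/r_k$. The weights of past gradients in $\mathbf m_k$ and $v_k$ decay geometrically in $i$. Therefore

$$\|\mathbf m_{k-1}\|+\|\mathbf m_k\|\le C/r_k,\qquad\|v_k\|_\infty\le C/r_k^2.$$

The first bound gives (a). For large $R_0$, the condition $r_k\ge R_0$ implies $r_{k+1}>1$ and $\|v_k\|_\infty\le G_0^2$, hence $H_{k+1}=H_k$.

Since $\ell_k=\beta_{1,k}(1+\ell_{k+1})$, we have for every $k$

$$\Delta y_k=-\eta(1+\ell_{k+1})(d_k-\beta_{1,k}d_{k-1})=-\eta s_kH_k^{-1}g_k+O(\|\Delta H_k\|).\tag{5}$$

If $r_k\ge R_0$, the error term vanishes. Also $g_k\perp z_k$, so $\langle y_k,g_k\rangle=\eta a_k\langle g_k,\mathbf m_{k-1}\rangle_{H_k^{-1}}$. Expanding $Q_{k+1}$ proves (b).

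The estimate for $Q_k$ follows from $y_k-z_k=O(r_k^{-1})$. If $r_k\ge R_0$, then $\Delta Q_k=O(r_k^{-2})$ by (2). Otherwise $Q_k$ and $Q_{k+1}$ are bounded. This proves (c). ∎

**Proof of Lemma 2.** Let $\hat{\mathbf m}_k=r_k\mathbf m_{k-1}$ and $Z_k=\langle\Gamma_k,\hat{\mathbf m}_k\rangle_{A_k}$. Both are bounded and $\mathcal F_k$-measurable. Define

$$W_k=Q_k^2-\frac{2a}{1-\beta}Z_k.$$

Suppose $\rho_k\ge R_0$, and write $\approx$ for equality up to $O(\varepsilon_k+\rho_k^{-2})$. Lemma 1 gives

$$\Delta(Q_k^2)\approx\|\hat\Gamma_k\|_{A_k}^2-2a\langle\hat\Gamma_k,\hat{\mathbf m}_k\rangle_{A_k},\qquad\Delta\hat{\mathbf m}_k\approx(1-\beta)(\hat\Gamma_k-\hat{\mathbf m}_k).$$

It also gives $\Delta A_k\approx0$ and, since $\Gamma$ is Lipschitz on $\mathcal S$, $\Delta\Gamma_k\approx0$. Consequently

$$\mathbb E_k\Delta(Q_k^2)\approx S_k+\|\Gamma_k\|_{A_k}^2-2aZ_k,\qquad\mathbb E_k\Delta Z_k\approx(1-\beta)\big(\|\Gamma_k\|_{A_k}^2-Z_k\big).$$

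The terms in $Z_k$ cancel in $\mathbb E_k\Delta W_k$, and $1-2a=-\chi$. ∎

Each $W_{b,k}$ has bounded increments by Lemma 1(c). When $\rho_k\ge R_0$, we also have

$$\frac{2\eta^2}{\Lambda}I\preceq A_{b,k}\preceq2\eta^2\Lambda I,\qquad\sum_bS_{b,k}\le\frac{2\eta^2\Lambda\sigma^2}{m}.\tag{6}$$

Under Assumption 2, every tangential component of $\nabla_b\phi$ is at least $q$ with probability at least $p$, and at most $-q$ with probability at least $p$. Its variance is thus at least $pq^2$. Hence $\rho_k\ge R_0$ implies

$$S_{b,k}\ge S_{\min}:=2\eta^2pq^2/(\Lambda m).$$

**Lemma 3.** *(a) Let $Y_k$ and $\gamma_k\in[0,1]$ be adapted, and let $\tau\ge j$ be a stopping time. Suppose that $|\Delta Y_k|\le C\gamma_k$ and $\mathbb E_k\Delta Y_k\le-c\gamma_k$ for $j\le k<\tau$. Then, with $\lambda=\min\{1/C,c/C^2\}$,*

$$\mathbb P_j\big(Y_k-Y_j\ge t\text{ for some }k\in[j,\tau]\big)\le e^{-\lambda t}.$$

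*(b) Let $\mathcal V$ be a random set of integers $\ge i$ with $\{j\in\mathcal V\}\in\mathcal F_j$. Suppose that $\mathbb P_j(\mathcal V\cap[j+n,\infty)=\emptyset)\ge p'$ on $\{j\in\mathcal V\}$, for every $j$. Then $\mathbb E_i|\mathcal V|\le n/p'$.*

**Proof.** (a) The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $e^{\lambda Y_{k\wedge\tau}}$ is a supermartingale. Apply the maximal inequality.

(b) At most $n$ indices $j\in\mathcal V$ satisfy $\mathcal V\cap[j+n,\infty)=\emptyset$. The conditional expectation of their number is at least $p'\,\mathbb E_i|\mathcal V|$. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold. There are $c_0,C_0>0$ such that the following holds for all $R\ge1$, $\delta>0$ and $u_\circ\in\mathcal S$, all sufficiently large integers $T$ (depending on $R$ and $\delta$), and all $j$.*

*(a) On $\{r_{b,j}\le R\}$, we have $\mathbb P_j(Q_{b,j+T}^2\ge c_0T)\ge p^{mT}$.*

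*(b) Let $L=\lceil T^{3/4}\rceil$ and $k=j+T+2L$. On $\{\bar r_j\le R\}$, with $\mathbb P_j$-probability at least $p^{m(T+2L)}$,*

$$c_0T\le Q_{b,k}^2\le C_0T\ \text{ for all }b,\qquad\|u_k-u_\circ\|\le\delta.\tag{7}$$

**Proof.** At each step we choose $\mathcal F_k$-measurable unit vectors $e_k^b$. By Assumption 2, the event that $\langle h_k^b,e_k^b\rangle\ge q$ for all $b$ has conditional probability at least $p^m$. We show that the conclusions hold if this event occurs at every step. The blocks can be treated separately. Take $T\ge R^4$, so that $r_k^4\le CT$ throughout by Lemma 1(c).

*Step 1: increasing the norm.* Write $J=J(z_k)$. Since $\Delta H_k=0$ unless $r_k<R_0$, equation (5) gives

$$\Delta Q_k\ge-2\eta s_k\langle Jy_k,h_k\rangle+\frac{\eta^2s_k^2}{G_\infty}\|g_k\|^2-C\|\Delta H_k\|.$$

Let $c_*>0$ be a small constant. There are two cases.

- If $\|Jy_k\|\ge c_*r_k^{-2}$, choose $e_k=-Jy_k/\|Jy_k\|$. The first term is then at least $2\eta s_kqc_*r_k^{-2}$.
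- Otherwise choose $e_k\perp z_k$. Then $\|g_k\|\ge\langle h_k,Je_k\rangle\ge q/r_k$, while the first term is at least $-Cc_*r_k^{-2}$.

For small $c_*$, both cases give $\Delta Q_k\ge cr_k^{-2}-C\|\Delta H_k\|$. The sum $\sum_k\|\Delta H_k\|$ is bounded, because $H_k$ is diagonal, monotone and bounded. Hence $Q_{j+T}\ge c\sqrt T-C$, which proves (a).

*Step 2: turning the direction.* During the next $2L$ steps, $Q_k^2$ changes by $O(L)=o(T)$. After adjusting $c_0$, the norm bounds in (7) therefore hold throughout these steps. In particular, $r_k\asymp T^{1/4}$ and $H_k=H$ is constant.

For a unit vector $w$, let

$$\zeta_k=\frac{\langle y_k,w\rangle_H}{\|y_k\|_H\|w\|_H},\qquad\Pi=I-u_ku_k^\top.$$

Choose $e_k=-\Pi w/\|\Pi w\|$, or any $e_k$ if $\Pi w=0$. Since $g_k=\Pi h_k/r_k$, equation (2) gives $\langle\Delta y_k,w\rangle_H\ge c\|\Pi w\|/r_k$ and $Q_{k+1}/Q_k=1+O(1/T)$. Since $y_k/r_k=u_k+O(T^{-1/2})$, we also have

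$$\sqrt{1-\zeta_k^2}=\min_t\frac{\|w-ty_k\|_H}{\|w\|_H}\le C\|\Pi w\|+CT^{-1/2}.$$

Together these yield

$$\Delta\zeta_k\ge cT^{-1/2}\sqrt{1-\zeta_k^2}-C/T.$$

Fix $\delta'\in(0,1/16)$ and let $T$ be large. Then $\zeta_k$ gains at least $c(\delta')T^{-1/2}$ per step while it lies in $[-\frac12,1-\delta']$, and it never loses more than $C/T$ in one step. Starting from $\zeta\ge-\frac12$, it is therefore at least $1-2\delta'$ after $L$ steps.

For the first $L$ steps, take $w$ to be $H$-orthogonal to $u_\circ^b$, with its sign chosen so that initially $\zeta\ge0$. Afterwards the $H$-cosine between $y_k$ and $u_\circ^b$ is at least $-2\sqrt{\delta'}\ge-\frac12$. For the last $L$ steps, take $w=u_\circ^b$. At the end, $\|u_k^b-u_\circ^b\|\le C\sqrt{\delta'}+CT^{-1/2}$. A small $\delta'$ gives (b). ∎

**Lemma 5.** *Let Assumptions 1–3 hold. There are $\delta,c_1>0$ such that the following holds for all large $T$ and all $j\ge T$. If (7) holds at time $j$ with $u_\circ=u_*$, then with $\mathbb P_j$-probability at least $1/2$,*

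$$\rho_k^4\ge c_1(T+k-j)\ \text{ for all }k\ge j,\qquad\|u_k-u_*\|^2=O(k^{-1/2}\log k)\ \text{ as }k\to\infty.$$

**Proof.** Put $H=H_j$, $D_k=\|u_k-u_*\|$ and $t_k=T+k-j$. Let $P_b$ be the $H$-orthogonal projection with kernel $\mathbb Ru_*^b$.

For $u\in\mathcal S$ near $u_*$, we have $P_bu^b=u^b-\lambda_bu_*^b$ with $\lambda_b=1+O(\|u-u_*\|)$, and $\|P_bu^b\|\asymp\|u^b-u_*^b\|$. Since $\Gamma^b(u)\perp u^b$ and $\Gamma(u)=O(\|u-u_*\|)$,

$$\sum_b\langle P_bu^b,\Gamma^b(u)\rangle=\sum_b\lambda_b\langle u^b-u_*^b,\Gamma^b(u)\rangle\ge\mu\|u-u_*\|^2-C\|u-u_*\|^3.$$

Choose $\delta_0>0$ so that, for $\|u-u_*\|\le\delta_0$, these estimates hold, the right side is at least $\frac\mu2\|u-u_*\|^2$, and $2\eta^2\Lambda|\chi|\,\|\Gamma(u)\|^2\le S_{\min}/4$. The choice is uniform in $H$.

Let $c_2=\min\{c_0,S_{\min}\}/4$. Let $\tau$ be the first $k\ge j$ at which $D_k>\delta_0$, or $W_{b,k}<c_2t_k$ for some $b$. For large $T$ and $j\le k\le\tau$, Lemma 1 gives $r_{b,k}^4\asymp t_k$ and $H_k=H$.

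*Step 1: the norms keep growing.* For large $T$, the error in (3) is at most $S_{\min}/4$. So $\mathbb E_k\Delta W_{b,k}\ge S_{\min}/2$ for $j\le k<\tau$. Put $Y_k=kS_{\min}/4-W_{b,k}$. If $W_{b,k}<c_2t_k$, then $Y_k-Y_j\ge c_0T/2$. By Lemma 3(a), a small norm causes the stop with probability at most $Be^{-cT}$.

*Step 2: the direction stays close.* Let $U_k=\sum_b\|P_by_k^b\|_H^2$. Up to time $\tau$,

$$c\sqrt{t_k}\,D_k^2-C\le U_k\le C\sqrt{t_k}\,D_k^2+C.\tag{8}$$

For $k<\tau$, equation (2) gives

$$\Delta U_k=-2\eta s_k\sum_b\langle P_bu_k^b,\hat\Gamma_k^b\rangle+O(t_k^{-1/2}).$$

Hence $|\Delta U_k|\le C(D_k+t_k^{-1/2})$ and $\mathbb E_k\Delta U_k\le-cD_k^2+Ct_k^{-1/2}$. For a small constant $\lambda>0$, it follows that

$$\mathbb E_ke^{\lambda\Delta U_k}\le1-cD_k^2+Ct_k^{-1/2}.$$

By (8), the right side exceeds one only when $U_k\le C$. So $\mathbb E_ke^{\lambda U_{k+1}}\le e^{\lambda U_k}+C$, and

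$$\mathbb E_je^{\lambda U_{k\wedge\tau}}\le e^{\lambda U_j}+C(k-j).\tag{9}$$

If $\tau=k$ and $D_k>\delta_0$, then (8) gives $U_k\ge c_3\sqrt{t_k}$ for a constant $c_3>0$. Choose $\delta<\delta_0$ so that $U_j\le c_3\sqrt T/2$ for large $T$. By Markov's inequality, the direction causes the stop with probability at most

$$\sum_{n\ge1}\big(e^{\lambda c_3\sqrt T/2}+Cn\big)e^{-\lambda c_3\sqrt{T+n}}.$$

This tends to zero as $T\to\infty$, since $\sqrt{T+n}\ge\frac34\sqrt T+\frac14\sqrt n$. Thus $\mathbb P_j(\tau=\infty)\ge1/2$ for large $T$.

Finally, (9) shows that $\mathbb P_j(\tau>k,\ U_k\ge3\lambda^{-1}\log k)$ is summable in $k$. The Borel–Cantelli lemma and (8) give the stated rate on $\{\tau=\infty\}$. ∎

**Proof of Theorem 1.** The difference $x_{k-1}-z_k$ is bounded, so it suffices to consider $z_k$. The upper bound is Lemma 1(c).

Fix $R$ and take $T$ large. By Lemma 4(a), whenever $r_{b,j}\le R$, we have $r_{b,j+T}>R$ with conditional probability at least $p^{mT}$. So $r_{b,k}\le R$ for all $k$ has probability zero.

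Now add Assumption 3, and take $T$ large with $c_1T>R^4$. By Lemmas 4(b) and 5, the set $\mathcal V=\{k:\bar r_k\le R\}$ satisfies Lemma 3(b) with $n=T+2L$ and $p'=p^{mn}/2$. It is therefore almost surely finite for every $R$, which means $\bar r_k\to\infty$. The last claim follows from the same two lemmas, started at $j=1$. ∎

**Proof of Theorem 2.** Step 1 proves (a). For (b), Theorem 1 shows that the larger norm diverges, so the issue is the smaller one. Step 2 uses the zero-sum structure to show that a lagging norm drifts upward. Step 3 bounds the time for which it is small.

**Step 1.** Sum (3) over the blocks and use (6) to get

$$\sum_b\mathbb E_k\Delta W_{b,k}\le2\eta^2\Big(\frac{\Lambda\sigma^2}{m}-\frac\chi\Lambda\|\Gamma_k\|^2\Big)+C(\varepsilon_k+\rho_k^{-2}).$$

After enlarging $C$, this also holds when $\rho_k<R_0$, since $\Delta W_{b,k}$ and $\Gamma_k$ are bounded. By the strong law for bounded martingale differences, almost surely

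$$\sum_{k\le N}\mathbb E_k\Delta W_{b,k}=W_{b,N+1}-W_{b,1}+o(N).$$

Since $W_{b,N+1}\ge-C$ and $\varepsilon_k\to0$, summing over $k$ and dividing by $N$ proves (a).

**Step 2.** Let $B=2$. Consider a block $b$, whose index we drop, and let $r_k'$ be the value of $r$ for the other block. Suppose $R_0\le r_k\le r_k'$. Let $F_k$ denote the value of $F$ at the full vector $y_k$.

The other block moves by $O(1/r_k')$, and the gradient of $F$ in that block is $O(1/r_k')$. On the segment from $y_k$ to $y_{k+1}$, Lemma 1 gives $\varsigma_br_k\nabla_bF=\Gamma_k+O(r_k^{-2})$. By (2),

$$\varsigma_b\Delta F_k=-\eta s_kr_k^{-2}\langle\Gamma_k,\hat\Gamma_k\rangle_{H_k^{-1}}+O\big(r_k^{-4}+(r_k')^{-2}\big).$$

Since $F$ is bounded and $\Delta Q_k=O(r_k^{-2})$, it follows that

$$\varsigma_b\Delta(Q_kF_k)=-\frac1{2\eta}\langle\Gamma_k,\hat\Gamma_k\rangle_{A_k}+O\big(\varepsilon_k+r_k^{-2}+(r_k/r_k')^2\big).$$

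Define

$$\widetilde W_k=W_k-2\eta\chi\varsigma_bQ_kF_k=Q_k^2+O(Q_k+1).$$

In this region its increments are bounded, and the signal term of (3) cancels:

$$\mathbb E_k\Delta\widetilde W_k=S_k+O\big(\varepsilon_k+r_k^{-2}+(r_k/r_k')^2\big).$$

Hence there are constants $R_1\ge R_0$ and $k_1$ such that

$$\mathbb E_k\Delta\widetilde W_k\ge S_{\min}/2\qquad\text{if }k\ge k_1,\ r_k\ge R_1\text{ and }r_k'\ge R_1r_k.\tag{10}$$

**Step 3.** Fix $R\ge R_1$, and let $C_*$ bound $|\Delta r_{b,k}|$. Divide time into consecutive windows of length $n$. Call a window *good* if, at its first time,

$$\bar r>R_1(R+C_*n)+C_*n.$$

By Theorem 1, almost surely all but finitely many windows are good.

Consider a good window, and let $b$ be the block with the smaller norm at its first time (either block in case of a tie). The other block stays above $R_1(R+C_*n)$ throughout the window. Suppose $\rho_j\le R$ at some time $j$ in the window. Then $r_j\le R$, so $r_k\le R+C_*n$ and $r_k'\ge R_1r_k$ throughout the window.

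Choose a large $T\ge k_1$, depending on $R$ but not on $n$. By Lemma 4(a), with $\mathbb P_j$-probability at least $p^{mT}$ we have $r_{j+T}>R$ and $\widetilde W_{j+T}\ge c_0T/2$. On the other hand, $\widetilde W_k\le CR^4$ whenever $r_k\le R$.

If $j+T$ lies in the window, apply Lemma 3(a) to $-\widetilde W$ from time $j+T$, stopping when $r_k\le R$ or the window ends. This is permitted by (10). For large $T$, the probability of a return to $\{r\le R\}$ is at most $1/2$. Thus, with $\mathbb P_j$-probability at least $p^{mT}/2$, the window contains no $k\ge j+T$ with $\rho_k\le R$. If $j+T$ lies beyond the window, this is trivial.

By Lemma 3(b), the conditional expected number of times with $\rho_k\le R$ in a good window is at most $C_R:=2Tp^{-mT}$. This constant does not depend on $n$. The counts are bounded by $n$, so the martingale strong law gives

$$\limsup_{N\to\infty}\frac1N\,\big|\{k\le N:\rho_k\le R\}\big|\le\frac{C_R}{n}\quad\text{almost surely.}$$

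Letting $n\to\infty$ shows that this frequency is zero. Hence $\limsup\frac1N\sum_{k\le N}\rho_k^{-2}\le R^{-2}$. Letting $R\to\infty$ proves (b). ∎

**Proof of the corollaries.** By Theorem 2(b), almost surely $u_k\in\mathcal S$ and $\Gamma(z_k)=\Gamma(u_k)$ for a set of $k$ of density one. Convergence to $\mathcal K$ would make the left side of (4) at least $\min_{\mathcal K}\|\Gamma\|^2$, a contradiction. This proves Corollary 1.

Since $\Gamma$ is bounded, the reverse Fatou lemma gives (4) for the expected averages. These averages are therefore at most $2\Lambda^2\sigma^2/(\chi m)$ for all but finitely many $N$, and $C_1$ absorbs the exceptions. This proves Corollary 2. ∎

**Proof of Theorem 3.** We find an annulus without equilibria, show that the norms grow inside it, and bound the probability of leaving it.

**Step 1.** Let $\psi(t)=2t(1-t^2)$. For $\|\vartheta\|_\infty\le2.5$, the angular components of $\Gamma$ are

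$$X_1=\vartheta_2-\psi(\vartheta_1),\qquad X_2=-\vartheta_1-\psi(\vartheta_2).$$

Their only common zero is the origin. To see this, note that $\psi$ is odd and $\psi<1$ on $[0,\infty)$. A zero with $\vartheta_1=0$ has $\vartheta_2=0$, and otherwise we may assume $\vartheta_1>0$ by symmetry. If $\vartheta_1\le1$, then $\vartheta_2\in[0,1)$ and $\vartheta_1=-\psi(\vartheta_2)\le0$. If $\vartheta_1>1$, then $\vartheta_2<0$ and $\vartheta_1=\psi(|\vartheta_2|)<1$. Both cases are contradictory.

Let $K_1>0$ be the minimum of $\|\Gamma\|^2$ on $\{0.4\le\|\vartheta\|_\infty\le2.2\}$, and let $K_2=8\max_{\mathcal S}\|\Gamma\|^2$. Put $\mathcal A=\{0.5\le\|\vartheta\|_\infty\le2.1\}$. Since $\psi\ge0.75$ on $[0.5,0.6]$ and $\psi\le-12$ on $[2,2.1]$,

$$
\begin{aligned}
\operatorname{sign}(\vartheta_b)X_b&\le-0.15&&\text{if }0.5\le|\vartheta_b|\le\|\vartheta\|_\infty\le0.6,\\
\operatorname{sign}(\vartheta_b)X_b&\ge9.9&&\text{if }2\le|\vartheta_b|\le\|\vartheta\|_\infty\le2.1.
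\end{aligned}\tag{11}
$$

**Step 2.** Start with both block norms in $(T^{1/4},2T^{1/4})$ and with $1<\|\vartheta\|_\infty<1.5$, where $T$ is large. As long as both norms have stayed above $R_0$, we have $H_k=G_0I$, $A_{b,k}=2\eta^2I$ and $S_{b,k}=\eta^2\sigma^2/(2m)$. The hypothesis gives $\chi\|\Gamma_k\|^2\le\sigma^2/(8m)$. By (3),

$$\mathbb E_k\Delta W_{b,k}\ge\frac{\eta^2\sigma^2}{4m}-C(\varepsilon_k+\rho_k^{-2}).$$

Choose $k_0$, independent of $T$, with $C\varepsilon_{k_0}\le\eta^2\sigma^2/(8m)$. Let $\vartheta_{b,k}$ be the angle of $y_k^b$. During the first $k_0$ steps the angles change by $O(T^{-1/2})$ and $W_{b,k}$ changes by $O(1)$.

For a small constant $c_4>0$, let $\tau$ be the first $k\ge k_0$ at which the angles lie outside $\mathcal A$, or $W_{b,k}<c_4(T+k)$ for some $b$. Up to time $\tau$ we have $r_{b,k}^4\asymp T+k$. As in Step 1 of Lemma 5, a small norm causes the stop with probability at most $2e^{-cT}$.

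**Step 3.** For $k<\tau$, equation (2) gives

$$|\Delta\vartheta_{b,k}|\le\frac{C}{\sqrt{T+k}},\qquad\mathbb E_k\Delta\vartheta_{b,k}=-\frac{\eta s_k}{G_0r_{b,k}^2}X_b+O\Big(\frac1{T+k}\Big),$$

where $X_b$ is evaluated at the angles of $y_k$.

An exit from $\mathcal A$ requires some $|\vartheta_{b,k}|$ to move by at least $0.09$ against its drift, from some time $j$ until it leaves one of the regions in (11). For an outer exit, take $b$ to be the exiting coordinate, and take $j$ just after the last time with $|\vartheta_b|<2$. For an inner exit, take $j$ just after the last time with $\|\vartheta\|_\infty>0.6$, and take $b$ to be a coordinate that exceeded $0.6$ at that time.

Fix $j$, $b$ and the region. Apply Lemma 3(a) with

$$Y_k=\pm\sqrt{T+j}\,|\vartheta_{b,k}|,\qquad\gamma_k=\sqrt{(T+j)/(T+k)},$$

using the plus sign for the outer region, and stopping at $\tau$ or on leaving the region. The probability of such a move is at most $e^{-c\sqrt{T+j}}$. Therefore

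$$\mathbb P(\tau<\infty)\le2e^{-cT}+4\sum_{j\ge1}e^{-c\sqrt{T+j}}\le\epsilon$$

for large $T$. On $\{\tau=\infty\}$, the angles of $z_k$ stay within $O(T^{-1/2})$ of $\mathcal A$. Hence $\|\Gamma(z_k)\|^2\ge K_1$ for all $k$. ∎
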